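# Sharp Linear Rates for the Symmetric Primal-Dual Algorithm under a Bregman Error Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how far the linear rate of the symmetric primal-dual algorithm (SPIDA) of He, Wang and Yu can be improved under their hypotheses: smooth strongly convex kernels, a step-size condition, and an error bound in Bregman distance. The error bound constant and the two proximal weights combine into two numbers $P\ge Q$. The known estimate needs at least order $P^2$ iterations to halve the Bregman distance to the solution set. For $P\ge Q\ge4$ and a fixed margin in the step-size condition, we find three exact worst-case orders for this halving time. With quadratic kernels, SPIDA needs $\Theta(P+Q^2)$ iterations, without averaging or restarts. With arbitrary kernels it needs $\Theta(P^2)$, as an explicit bilinear problem with a piecewise quadratic kernel shows. Finally, in the Euclidean setting and in high dimension, the best deterministic method needs $\Theta(P)$ primal proximal steps, even when dual steps and matrix products are free. Hence plain Euclidean SPIDA has optimal order exactly when $Q^2=O(P)$.

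## 1. Introduction

We consider the saddle point problem
$$\min_{x\in\mathbb R^n}\max_{y\in\mathbb R^m}\ \{\mathscr L(x,y):=f(x)+\langle Ax,y\rangle-g(y)\},\tag{1.1}$$
where $f$ and $g$ are proper closed convex functions, which may include indicator functions of constraint sets. The best known method for (1.1) is the primal-dual hybrid gradient method (PDHG) [6]. He, Wang and Yu [9] replaced its extrapolation step by a second dual update and allowed Bregman proximal terms $\mu\mathscr B_\psi$ and $\gamma\mathscr B_\phi$. The resulting method, SPIDA, is related to earlier schemes in [4, 7].

Let $V(u)$ be the weighted Bregman distance from $u=(x,y)$ to the solution set. Suppose that $\sqrt{V(u)}$ is at most $\eta$ times the optimality residual at $u$, and that $\nabla\psi$ and $\nabla\phi$ have Lipschitz constants $L_\psi$ and $L_\phi$. Put
$$P=\eta\sqrt{\max\{\mu L_\psi,\gamma L_\phi\}},\qquad Q=\eta\sqrt{\min\{\mu L_\psi,\gamma L_\phi\}}.\tag{1.2}$$
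The linear convergence theorem in [9, Section 3.3] states that $(1+\vartheta)V(u^{k+1})\le V(u^k)$ with an explicit $\vartheta\le1/(4P^2)$. Thus the larger weight governs the estimate. The two weights can be far apart: their ratio exceeds $10^3$ in the robust PCA experiments of [9] and $10^4$ in the image restoration experiments. We ask what the true dependence on the two weights is, and whether it changes with the kernels.

Call the least $k$ with $V(u^k)\le V(u^0)/2$ the *halving time*. Table 1 gives its worst-case order under Assumptions 3.1 and 3.2 below, for $P\ge Q\ge4$, a fixed step-size margin $\theta\in[1/2,1)$, and unrestricted dimension.

**Table 1.** Worst-case halving times.

| Method and kernels | Order | Upper bound | Lower bound |
|---|---|---|---|
| SPIDA, arbitrary kernels | $P^2$ | Theorem 3.1 | Theorem 4.2 |
| SPIDA, quadratic kernels or kernels of bounded condition number | $P+Q^2$ | Theorem 3.2 | Theorem 4.1 |
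| Best deterministic method, Euclidean kernels, counting only proximal steps of $f$ | $P$ | Lemma 3.3 | Theorem 5.1 |

The closest earlier results use a single regularity constant, which corresponds to $P=Q$. In that setting, the quadratic dependence is tight for PDHG [1, 10]. Restarts reduce it to a linear dependence [1, 8], which is optimal for a broad class of methods [1]. Related oracle lower bounds are built from quadratic problems [12, 13, 14, 16]. Fercoq [8] observed that residual error bounds can be pessimistic and obtained better one-step contractions from a condition on the smoothed gap.

To our knowledge, Theorems 3.2, 4.2 and 5.1 are new. The other entries of Table 1 adapt familiar arguments. Theorem 3.2 cannot follow from a one-step contraction of $V$ (Remark 3.2), and nonsingular quadratic problems cannot yield Theorem 5.1 (Remark 5.1).

Section 2 collects basic facts. Section 3 proves the upper bounds, and Section 4 constructs the matching examples for SPIDA. Section 5 proves the lower bound for general methods, using linearly constrained problems. Section 6 concludes.

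## 2. Preliminaries

All norms are Euclidean. For a closed convex set $C$, we write $\delta_C$, $\Pi_C$ and $\mathcal N_C$ for its indicator function, projection and normal cone. If $K$ is a closed convex cone with polar $K^\circ$, then $v=\Pi_Kv+\Pi_{K^\circ}v$, and so $\operatorname{dist}(v,K^\circ)=\|\Pi_Kv\|$. The conjugate of $f$ is $f^*$.

The Bregman distance of a differentiable convex function $\omega$ is
$$\mathscr B_\omega(a,b)=\omega(a)-\omega(b)-\langle\nabla\omega(b),a-b\rangle.$$

**Lemma 2.1.** *Let $\omega$ be $\chi^{-1}$-strongly convex with a $1$-Lipschitz gradient. Then, for all $a,b,c$:*

*(i) $\frac1{2\chi}\|a-b\|^2\le\mathscr B_\omega(a,b)\le\frac12\|a-b\|^2$ and $\|\nabla\omega(a)-\nabla\omega(b)\|^2\le2\mathscr B_\omega(a,b)$;*

*(ii) $\langle\nabla\omega(b)-\nabla\omega(a),c-a\rangle=\mathscr B_\omega(c,a)+\mathscr B_\omega(a,b)-\mathscr B_\omega(c,b)$;*

*(iii) $\mathscr B_\omega(c,b)\le\|c-a\|^2+2\mathscr B_\omega(a,b)$.*

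*Proof.* Items (i) and (ii) are standard [3]. Item (iii) follows by applying Young's inequality and (i) to (ii). ∎

The optimality condition of (1.1) is $0\in T(u)$, where
$$T(x,y)=(\partial f(x)+A^\top y)\times(\partial g(y)-Ax).$$
The operator $T$ is maximal monotone, so $I+tT$ is surjective for every $t>0$ [2]. The solution set is a closed convex product $\mathcal U^\star=\mathcal X^\star\times\mathcal Y^\star$, which we assume nonempty. We define
$$V(u)=\min_{(x^\star,y^\star)\in\mathcal U^\star}\{\mu\mathscr B_\psi(x^\star,x)+\gamma\mathscr B_\phi(y^\star,y)\}.$$

## 3. Algorithm and Convergence Properties

In this section, we recall SPIDA, normalize its parameters, and prove the upper bounds in Table 1.

### 3.1. Algorithmic framework

**Algorithm 1** (SPIDA [9]). Given $u^0=(x^0,y^0)$ and $\mu,\gamma>0$, compute for $k\ge1$
$$\begin{aligned}
\tilde y^{k}&=\arg\max_y\{\mathscr L(x^{k-1},y)-f(x^{k-1})-\gamma\mathscr B_\phi(y,y^{k-1})\},\\
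x^{k}&=\arg\min_x\{\mathscr L(x,\tilde y^{k})+\mu\mathscr B_\psi(x,x^{k-1})\},\\
y^{k}&=\arg\max_y\{\mathscr L(x^{k},y)-\gamma\mathscr B_\phi(y,y^{k-1})\}.
\end{aligned}$$
In the first line, $\mathscr L(x,y)-f(x)$ stands for $\langle Ax,y\rangle-g(y)$, so any starting point is allowed. We write $u^k=(x^k,y^k)$ and $V_k=V(u^k)$.

**Assumption 3.1.** The kernels $\psi$ and $\phi$ are differentiable on the whole space and strongly convex with moduli $\kappa$ and $\varrho$. Their gradients are Lipschitz with constants $L_\psi$ and $L_\phi$. Moreover, $\|A\|\le\theta\sqrt{\mu\gamma\kappa\varrho}$ for some $\theta<1$.

**Assumption 3.2.** There is $\eta>0$ such that $V(u)\le\eta^2(\|p\|^2+\|q\|^2)$ whenever $(p,q)\in T(u)$.

We call $\chi=\max\{L_\psi/\kappa,L_\phi/\varrho\}$ the condition number of the kernels.

**Remark 3.1.** The error bound in [9] uses a projected residual. That residual is at most $\operatorname{dist}(0,T(u))$, with equality when all constraints are placed in $f$ and $g$. Also, [9] imposes the bound only on bounded sets. Our upper bounds use it only in a ball determined by $u^0$, $V_0$, the weighted kernels and $\theta$, while our examples satisfy it globally. The results therefore hold for either version.

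We now take $\sqrt{\mu L_\psi}\,x$ and $\sqrt{\gamma L_\phi}\,y$ as new variables and absorb the weights into the kernels. This preserves the algorithm, $V$, $\theta$ and $\chi$, and gives $\mu=\gamma=L_\psi=L_\phi=1$. Assumption 3.2 becomes
$$V(u)\le\eta_x^2\|p\|^2+\eta_y^2\|q\|^2,\qquad\forall\,(p,q)\in T(u),\tag{3.1}$$
where $\eta_x=\eta\sqrt{\mu L_\psi}$ and $\eta_y=\eta\sqrt{\gamma L_\phi}$ in terms of the original data. Thus $\{\eta_x,\eta_y\}=\{P,Q\}$. The substitution is reversible, so every normalized instance satisfying (3.1) comes from an instance with the constants (1.2). We use this normalization unless stated otherwise.

For quadratic kernels we may also assume $\chi=1$. Indeed, if $\psi(x)=\frac12\langle x,Mx\rangle$ with $\kappa I\preceq M\preceq I$, then passing to the variable $M^{1/2}x$ makes $\psi$ Euclidean and can only increase $\|p\|$. After the same change for $y$, we have $\|A\|\le\theta$, and (3.1) still holds.

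**Remark 3.2.** Consider $\min_{x\ge0}\max_{y\ge0}\{-xy/P\}$ with Euclidean kernels and $P\ge2$. Here $V=y^2/2$ and $|p|\ge y/P$, so (3.1) holds with $\eta_x=P$ and any $\eta_y$. From $u^0=(0,1)$ we get $V_1=(1-P^{-2})^2V_0$. Any improvement on the order $P^2$ must therefore involve many iterations at once.

### 3.2. A descent inequality

Fix a saddle point and translate it to the origin, absorbing the resulting affine terms into $f$ and $g$. After dropping constants, we have $f,g\ge0$ and $f(0)=g(0)=0$, and hence $f^*,g^*\ge0$. We also subtract affine functions from the kernels so that they vanish at $0$ together with their gradients. None of this changes $T$, $V$ or the algorithm.

Define the nonnegative, jointly convex functions
$$\varepsilon_1(x,q)=f(x)+g^*(q+Ax),\qquad\varepsilon_2(y,p)=g(y)+f^*(p-A^\top y).$$
The Fenchel–Young inequality gives, for all $x,y,p,q$,
$$\langle p,x\rangle+\langle q,y\rangle\le\varepsilon_1(x,q)+\varepsilon_2(y,p).\tag{3.2}$$
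Along the iteration, put $\xi^k=\nabla\psi(x^k)$, $\zeta^k=\nabla\phi(y^k)$, $p^k=\xi^{k-1}-\xi^k$, $q^k=\zeta^{k-1}-\zeta^k$, and
$$\begin{aligned}
E_k&=\mathscr B_\psi(0,x^k)+\mathscr B_\phi(0,y^k),\qquad\Gamma_k=\varepsilon_1(x^k,q^k)+\varepsilon_2(\tilde y^k,p^k),\\
D_k&=\mathscr B_\psi(x^k,x^{k-1})+\mathscr B_\phi(\tilde y^k,y^{k-1})+\mathscr B_\phi(y^k,\tilde y^k).
\end{aligned}$$
The next lemma refines the descent inequality of [9] by retaining the conjugate terms in $\Gamma_k$.

**Lemma 3.1.** *Under Assumption 3.1, for every $k\ge1$,*
$$\Gamma_k+(1-\theta)D_k\le E_{k-1}-E_k,\qquad\|p^k\|^2+\|q^k\|^2\le4D_k.$$
*In particular, $E_k$ and $V_k$ are nonincreasing.*

*Proof.* The optimality conditions of the three subproblems are
$$\zeta^{k-1}-\nabla\phi(\tilde y^k)+Ax^{k-1}\in\partial g(\tilde y^k),\quad p^k-A^\top\tilde y^k\in\partial f(x^k),\quad q^k+Ax^k\in\partial g(y^k).$$
The last two give equality in the Fenchel–Young inequality, and the first bounds $g(\tilde y^k)-g(y^k)$. Thus
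$$\begin{aligned}
\Gamma_k&=\langle p^k-A^\top\tilde y^k,x^k\rangle+\langle q^k+Ax^k,y^k\rangle+g(\tilde y^k)-g(y^k)\\
&\le\langle p^k,x^k\rangle+\langle q^k,y^k\rangle-\langle\zeta^{k-1}-\nabla\phi(\tilde y^k),y^k-\tilde y^k\rangle+\langle A(x^k-x^{k-1}),y^k-\tilde y^k\rangle.
\end{aligned}$$
By Lemma 2.1(ii), the first three terms sum to $E_{k-1}-E_k-D_k$. The last term is at most
$$\theta\left(\tfrac\kappa2\|x^k-x^{k-1}\|^2+\tfrac\varrho2\|y^k-\tilde y^k\|^2\right)\le\theta D_k.$$
This proves the first inequality. The second follows from Lemma 2.1(i), after splitting $q^k$ at $\nabla\phi(\tilde y^k)$. Since the saddle point was arbitrary, $V_k$ is nonincreasing. ∎

### 3.3. Linear convergence

We first record the estimate of [9] in a form that does not involve $\chi$.

**Theorem 3.1.** *Under Assumptions 3.1 and 3.2,*
$$\Big(1+\frac{1-\theta}{8P^2}\Big)V_k\le V_{k-1}.$$

*Proof.* The pair $(p^k+A^\top(y^k-\tilde y^k),\,q^k)$ belongs to $T(u^k)$. We have $\|p^k\|^2\le2\mathscr B_\psi(x^k,x^{k-1})$ and
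$$\|A^\top(y^k-\tilde y^k)\|^2\le\varrho\|y^k-\tilde y^k\|^2\le2\mathscr B_\phi(y^k,\tilde y^k).$$
Hence each component of the pair has squared norm at most $4D_k$, and (3.1) gives $V_k\le8P^2D_k$. Choosing the origin so that $E_{k-1}=V_{k-1}$, we obtain $(1-\theta)D_k\le V_{k-1}-V_k$ from Lemma 3.1. ∎

To go further, set $\alpha=\sqrt{2\chi}\,\eta_x$, $\beta=\sqrt{2\chi}\,\eta_y$ and $\Lambda=\max\{\alpha,\beta\}=\sqrt{2\chi}\,P$. By (3.1) and Lemma 2.1(i),
$$\operatorname{dist}(u,\mathcal U^\star)\le\alpha\|p\|+\beta\|q\|,\qquad\forall\,(p,q)\in T(u).\tag{3.3}$$
We split (3.3) into two bounds, each containing only one residual. The proof uses the resolvent argument behind the Brøndsted–Rockafellar property of enlargements of monotone operators (see [5]).

**Lemma 3.2.** *If (3.3) holds, then for all $x,y,p,q$,*
$$\operatorname{dist}(x,\mathcal X^\star)\le\beta\|q\|+\sqrt{5\Lambda\varepsilon_1(x,q)},\qquad\operatorname{dist}(y,\mathcal Y^\star)\le\alpha\|p\|+\sqrt{5\Lambda\varepsilon_2(y,p)}.$$

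*Proof.* By symmetry it suffices to prove the first bound. Write $\varepsilon=\varepsilon_1(x,q)$. Since $0\in\mathcal X^\star$, we may assume $\Lambda\varepsilon\le\|x\|^2$. As $I+\Lambda T$ is surjective, there is $(p',q')\in T(x',y')$ with
$$x'+\Lambda p'=x,\qquad y'+\Lambda q'=\Lambda q.$$
From $p'-A^\top y'\in\partial f(x')$ and $f\ge0$ we get
$$\langle p'-A^\top y',x-x'\rangle\le f(x).$$
From $q'+Ax'\in\partial g(y')$ and $g(0)=0$ we get $\langle q'+Ax',y'\rangle\ge g(y')$, and therefore
$$\langle q-q'+A(x-x'),y'\rangle\le g^*(q+Ax).$$
Adding these inequalities yields $\|x-x'\|^2+\|y'\|^2\le\Lambda\varepsilon$. In particular, $\|(x',y')\|\le2\|x\|$. Applying (3.3) at this point gives
$$\operatorname{dist}(x,\mathcal X^\star)\le\|x-x'\|+\alpha\|p'\|+\beta\|q'\|\le2\|x-x'\|+\|y'\|+\beta\|q\|.$$
The Cauchy–Schwarz inequality completes the proof. ∎

For the rest of this section, the origin is the saddle point with $E_0=V_0$. Lemmas 2.1(i) and 3.1 then give
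$$\|\xi^j-\xi^0\|\le\sqrt{8V_0},\qquad\|\zeta^j-\zeta^0\|\le\sqrt{8V_0},\qquad j\ge0.\tag{3.4}$$
The next lemma is an ergodic estimate in the manner of [1, 8, 11].

**Lemma 3.3.** *Suppose that Assumptions 3.1 and 3.2 hold and $N\ge102\sqrt\chi\,P$. Let $(\bar x,\bar y)=\frac1N\sum_{k=1}^N(x^k,\tilde y^k)$. Then*
$$\operatorname{dist}^2(\bar x,\mathcal X^\star)\le V_0/2,\qquad\operatorname{dist}^2(\bar y,\mathcal Y^\star)\le V_0/2.$$
*Consequently $V(\bar x,\bar y)\le V_0/2$, so restarting at the average halves $V$ every $N$ iterations.*

*Proof.* The average of the $q^k$ is $\bar q=(\zeta^0-\zeta^N)/N$. Convexity and Lemma 3.1 give $\varepsilon_1(\bar x,\bar q)\le V_0/N$. Since $N\ge72\Lambda$, Lemma 3.2 and (3.4) imply
$$\operatorname{dist}(\bar x,\mathcal X^\star)\le\frac{\Lambda\sqrt{8V_0}}N+\sqrt{\frac{5\Lambda V_0}N}\le6\sqrt{\frac{\Lambda V_0}N}\le\sqrt{\frac{V_0}2}.$$
The proof for $\bar y$ is the same. The last claim follows from Lemma 2.1(i). ∎

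We now treat the unaveraged iterates. Lemma 3.2 controls the block with the smaller constant, and (3.2), applied at two different times, transfers this control to the other block. This transfer is a discrete, nonsmooth analogue of the use of cross terms in hypocoercivity [15].

**Theorem 3.2.** *Suppose that Assumptions 3.1 and 3.2 hold, and let $N$ be an integer with*
$$N\ge102\sqrt\chi\,P+\frac{16\chi Q^2+2}{1-\theta}.$$
*Then, for all $k\ge0$,*
$$V_{k+N}\le\Big(1-\frac1{56^2\chi}\Big)V_k.$$
*For quadratic kernels, the statement holds with $\chi$ replaced by $1$.*

*Proof.* It suffices to treat $k=0$ and $V_0>0$. Put $\Delta=V_0-V_N$. By Lemma 3.1 and the choice of $N$,
$$\sum_{k=1}^N\big(\Gamma_k+(1-\theta)D_k\big)\le\Delta,\qquad\frac1N\sum_{k=1}^ND_k\le\frac\Delta2.\tag{3.5}$$
For $0\le k\le N$ we have $V_N\le V_k\le E_k\le V_0$. Since $\mathcal U^\star$ is a product, $E_k-V_k$ is the sum of a nonnegative primal term and a nonnegative dual term. Each is at most $\Delta$. Hence, for all $\hat x\in\mathcal X^\star$ and $\hat y\in\mathcal Y^\star$,
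$$\mathscr B_\psi(0,x^k)\le\mathscr B_\psi(\hat x,x^k)+\Delta,\qquad\mathscr B_\phi(0,y^k)\le\mathscr B_\phi(\hat y,y^k)+\Delta.\tag{3.6}$$
Define $S_x=\frac1N\sum_{k=1}^N\mathscr B_\psi(0,x^{k-1})$ and $S_y=\frac1N\sum_{k=1}^N\mathscr B_\phi(0,y^{k-1})$. Then
$$S_x+S_y\ge V_0-\Delta.\tag{3.7}$$
Assume first that $\eta_y=Q$, so that $(1-\theta)N\ge8\beta^2+2$.

*Step 1: the primal block.* Take $\hat x=\Pi_{\mathcal X^\star}x^k$. By (3.6), Lemma 2.1(iii), and Lemmas 3.1 and 3.2,
$$\mathscr B_\psi(0,x^{k-1})\le\Delta+\operatorname{dist}^2(x^k,\mathcal X^\star)+2D_k\le\Delta+(8\beta^2+2)D_k+10\Lambda\Gamma_k.$$
Also $\|x^k\|^2\le4\chi(\mathscr B_\psi(0,x^{k-1})+D_k)$. Averaging both inequalities and using (3.5), we find
$$S_x\le2\Delta,\qquad\frac1N\sum_{k=1}^N\|x^k\|^2\le10\chi\Delta.\tag{3.8}$$

*Step 2: the dual block.* Apply (3.2) to $(x^j,\tilde y^i,p^i,q^j)$ and sum over $1\le i\le j\le N$. The residuals telescope, and each term on the right occurs at most $N$ times. Therefore
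$$\sum_{j=1}^N\langle\xi^0-\xi^j,x^j\rangle+\sum_{i=1}^N\langle\zeta^{i-1}-\zeta^N,\tilde y^i\rangle\le N\Delta.$$
Together with (3.4) and (3.8), this gives
$$\frac1N\sum_{i=1}^N\langle\zeta^{i-1},\tilde y^i\rangle\le\langle\zeta^N,\bar y\rangle+9\sqrt{\chi V_0\Delta}+\Delta.\tag{3.9}$$
On both sides we use the identity
$$\langle\zeta^k,y\rangle=\phi(y)+\mathscr B_\phi(0,y^k)-\mathscr B_\phi(y,y^k).$$
By convexity of $\phi$ and (3.5), the left side of (3.9) is at least $\phi(\bar y)+S_y-\Delta/2$. Hence
$$S_y\le\mathscr B_\phi(0,y^N)-\mathscr B_\phi(\bar y,y^N)+9\sqrt{\chi V_0\Delta}+\tfrac32\Delta.\tag{3.10}$$
Now take $\hat y=\Pi_{\mathcal Y^\star}\bar y$ in (3.6). Lemmas 2.1(iii) and 3.3 give
$$\mathscr B_\phi(0,y^N)\le\Delta+V_0/2+2\mathscr B_\phi(\bar y,y^N).$$
Since also $\mathscr B_\phi(0,y^N)\le V_0$, it follows that
$$\mathscr B_\phi(0,y^N)-\mathscr B_\phi(\bar y,y^N)\le\tfrac34V_0+\tfrac12\Delta.\tag{3.11}$$

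*Step 3: conclusion.* Combining (3.7), (3.8), (3.10) and (3.11), we obtain
$$\tfrac14V_0\le5\Delta+9\sqrt{\chi V_0\Delta}\le14\sqrt{\chi V_0\Delta}.$$
Thus $\Delta\ge V_0/(56^2\chi)$.

If instead $\eta_x=Q$, Step 1 applied to $(\tilde y^k,y^{k-1})$ gives $S_y\le2\Delta$ and $\frac1N\sum_k\|\tilde y^k\|^2\le10\chi\Delta$. Summing (3.2) over $j\le i$ gives
$$\sum_{i=1}^N\langle\zeta^0-\zeta^i,\tilde y^i\rangle+\sum_{j=1}^N\langle\xi^{j-1}-\xi^N,x^j\rangle\le N\Delta.$$
The rest of the argument is unchanged, with the two blocks exchanged. The claim for quadratic kernels follows from the change of variables in Section 3.1. ∎

**Remark 3.3.** In the original variables, take Euclidean kernels and the usual error bound $\operatorname{dist}(u,\mathcal U^\star)\le\eta_0\operatorname{dist}(0,T(u))$. Assumption 3.2 then holds with $\eta^2=\max\{\mu,\gamma\}\eta_0^2$. For fixed $\theta$, Theorem 3.2 improves the halving time from $O(1+\max\{\mu,\gamma\}^2\eta_0^2)$ to
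$$O\big((1+\mu\eta_0)(1+\gamma\eta_0)\big).$$

## 4. Worst-Case Examples

In this section, we show that the orders in Theorems 3.1 and 3.2 are attained. We fix $\eta_x,\eta_y\ge4$, with maximum $P$ and minimum $Q$. An instance is *admissible* if, after normalization, it satisfies (3.1) and Assumption 3.1 with $\theta=1/2$.

### 4.1. Quadratic kernels

**Theorem 4.1.** *For every $k$, there are an admissible instance with $n=m=1$ and Euclidean kernels, and a starting point, such that*
$$V_k\ge\max\{(1+P^{-1})^{-2k},\,(1-Q^{-2})^k\}\,V_0>0.$$
*Hence the worst-case halving time is at least $\max\{P/4,Q^2/2\}$.*

*Proof.* If $\eta_x=P$, take $f(x)=x^2/(2P)$, $g=\delta_{\{0\}}$ and $A=0$. Then (3.1) holds, and $u^0=(1,0)$ gives $x^k=(1+P^{-1})^{-k}$. If $\eta_y=P$, exchange the roles of $f$ and $g$.

For the second term, take $f=g=0$ and $A=1/Q$. Again (3.1) holds. The iteration is the linear map
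$$x^+=(1-Q^{-2})x-y/Q,\qquad y^+=y+x^+/Q,$$
whose determinant is $1-Q^{-2}$. The squared operator norm of its $k$-th power is therefore at least $(1-Q^{-2})^k$. The last claim follows from Bernoulli's inequality. ∎

### 4.2. General kernels

The next example shows that the gain in Theorem 3.2 can be lost entirely for a nonquadratic kernel. One block of the iterate is a window of ones that moves one coordinate per iteration, while $V$ decreases by a fixed amount each time.

**Theorem 4.2.** *Let $N=\lfloor P^2/268\rfloor\ge1$. There are an admissible instance and a starting point such that*
$$V_N\ge\tfrac23V_0>0.$$
*The problem is bilinear over two polyhedra. One kernel is Euclidean and the other is piecewise quadratic.*

*Proof.* We build the instance first and normalize it at the end.

*Step 1: three sequences.* Let $n=N+26$ and
$$W=\Big\{v\in[0,1]^n:\sum_iv_i\le26\Big\}.$$
For integers $j$, define
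$$Z(j)=\begin{cases}12j+1,&j\le0,\\ j(27-j)/2,&1\le j\le26,\\ 14(27-j),&j\ge27.\end{cases}$$
Then $Z(j+1)-Z(j)=\min\{26,(27-j)_+\}-14$ for all $j$. Moreover, $13\le Z(j)\le91$ for $1\le j\le26$, and $Z(j)\le1$ otherwise.

For $0\le k\le N$, let $w^k\in W$ be the indicator vector of the window $\{k+1,\dots,k+26\}$. Put $\lambda_k=\frac72(3N-k)$, and define $a^k,b^k\in\mathbb R^n$ by
$$a^k_i=\tfrac14\min\{26,(27+k-i)_+\},\qquad b^k_i=\lambda_k+\tfrac14Z(i-k).$$
Direct subtraction gives, for $1\le k\le N$,
$$a^k-a^{k-1}=\tfrac14w^k,\qquad b^{k-1}-b^k=a^k.\tag{4.1}$$

*Step 2: the kernel.* Let $h^k=b^k-w^k$ and $m_k=\lambda_k+\frac54>0$. The entries of $h^k$ are at least $m_k+1$ on the $k$-th window and at most $m_k-1$ off it. Thus, for $v\in W$,
$$\langle h^k,v-w^k\rangle=m_k\Big(\sum_iv_i-26\Big)+\sum_i(h^k_i-m_k)(v_i-w^k_i)\le-\|v-w^k\|_1.\tag{4.2}$$
Define, on all of $\mathbb R^n$,
$$\omega(v)=\frac12\|v\|^2+\frac12\sum_{k=0}^Ns_k(v)^2,\qquad s_k(v)=\big(1+\langle h^k,v-w^k\rangle\big)_+.$$
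This function is $1$-strongly convex and has a Lipschitz gradient. By (4.2), we have $s_k(v)\le(1-\|v-w^k\|_1)_+$ on $W$. Distinct $w^k$ are at $\ell_1$-distance at least $2$, so at most one $s_k$ is nonzero at any point of $W$. It follows that
$$\omega(0)=0,\qquad\nabla\omega(w^k)=b^k,\tag{4.3}$$
and
$$\mathscr B_\omega(0,v)=\tfrac12\|v\|^2+\sum_k\Big(s_k(v)\langle h^k,v\rangle-\tfrac12s_k(v)^2\Big).\tag{4.4}$$

We claim that
$$\mathscr B_\omega(0,v)\le67N\|v\|^2,\qquad\forall\,v\in W.\tag{4.5}$$
This is clear if every $s_k(v)$ vanishes. If $s_k(v)>0$, then $\|v\|\ge\sqrt{26}-1$, so $13\le\|v\|^2\le26$. By (4.2) and (4.4),
$$\mathscr B_\omega(0,v)\le13+\langle h^k,w^k\rangle\le26(\lambda_0+23)\le(21N+46)\|v\|^2,$$
which proves (4.5).

Formula (4.4) also gives $\mathscr B_\omega(0,w^k)=26\lambda_k+c$, where $c=\frac14\sum_{j=1}^{26}Z(j)-\frac{27}2>0$. Since $\lambda_N=\frac23\lambda_0$, we obtain
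$$\mathscr B_\omega(0,w^N)\ge\tfrac23\mathscr B_\omega(0,w^0).\tag{4.6}$$

*Step 3: the case $\eta_x=P$.* Consider
$$\min_{x\ge0}\max_{y\in W}\ -\langle x,y\rangle,\qquad\psi=\tfrac12\|\cdot\|^2,\quad\phi=\omega,\quad\mu=4,\quad\gamma=1.$$
Assumption 3.1 holds with $\theta=1/2$. If $(p,q)\in T(x,y)$, then $p\le-y\le0$ componentwise, so $\|p\|\ge\|y\|$. Every $(x,0)$ with $x\ge0$ is a saddle point. Hence $\mathcal U^\star=\mathbb R^n_+\times\{0\}$, and (4.5) gives
$$V(x,y)=\mathscr B_\omega(0,y)\le67N\|p\|^2.$$
After normalization this reads $V\le268N\|p\|^2\le P^2\|p\|^2$. So (3.1) holds for any $\eta_y$, and the instance is admissible.

Start from $u^0=(a^0,w^0)$, and suppose that $u^{k-1}=(a^{k-1},w^{k-1})$. Every vector that is nonnegative on the $k$-th window and nonpositive off it belongs to $\mathcal N_W(w^k)$. By (4.1),
$$b^{k-1}-a^{k-1}-b^k=\tfrac14w^k\in\mathcal N_W(w^k).$$
In view of (4.3), this is the optimality condition for $\tilde y^k=w^k$. The primal step then gives $x^k=a^{k-1}+\frac14w^k=a^k$. Finally, $b^{k-1}-a^k-b^k=0$ shows that $y^k=w^k$. By induction $u^N=(a^N,w^N)$, and (4.6) proves the claim.

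*Step 4: the case $\eta_y=P$.* Consider instead
$$\min_{x\in W}\max_{y\ge0}\ \langle x,y\rangle,\qquad\psi=\omega,\quad\phi=\tfrac12\|\cdot\|^2,\quad\mu=1,\quad\gamma=4.$$
Now $\|q\|\ge\|x\|$ and $V(x,y)=\mathscr B_\omega(0,x)$, so admissibility follows as before. From $(w^{k-1},a^{k-1})$, the first step gives $\tilde y^k=a^{k-1}+\frac14w^{k-1}$. Since
$$b^{k-1}-\tilde y^k-b^k=\tfrac14(w^k-w^{k-1})\in\mathcal N_W(w^k),$$
we get $x^k=w^k$ and then $y^k=a^k$. Starting from $(w^0,a^0)$, the claim again follows from (4.6). ∎

**Remark 4.1.** By Theorem 4.2, any estimate $V_k\le Ce^{-\vartheta k}V_0$ that is valid for all admissible instances has $\vartheta\le\log(3C/2)/N$. The kernel above has $\chi\le1+\sum_k\|h^k\|^2=O(P^8)$. Taking $Q=4$ shows that some positive power of $\chi$ is unavoidable in the halving time given by Theorem 3.2.

## 5. Applications to Linearly Constrained Convex Minimization

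SPIDA is motivated by problems whose dual subproblem is much cheaper than the primal one. In this section, we bound what unlimited dual computation can achieve. Consider the two-block problem
$$\min_{x_1,x_2\in\mathbb R^d}\Big\{f(x_1,x_2)\ \Big|\ Ax:=\tfrac13(x_1-x_2)=0\Big\},\tag{5.1}$$
which is (1.1) with $g=0$ and $\|A\|<1/2$. We use Euclidean kernels, so $V=\frac12\operatorname{dist}^2(\cdot,\mathcal U^\star)$.

A *deterministic proximal method* knows $A$, $g$, $\eta_x$ and $\eta_y$, and may perform arbitrary computations. It learns about $f$ only by querying $\operatorname{Prox}_{tf}(v)$ at adaptively chosen $v=(v_1,v_2)$ and $t>0$. This class includes Euclidean SPIDA and PDHG with arbitrary step sizes, extrapolation, restarts and additional dual updates.

The proof below uses the classical resisting oracle [12, 14] and a geometric chain as in [13]. Here, however, the chain generates a cone. This makes one error bound constant large while the other stays bounded.

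**Theorem 5.1.** *Let $\eta_x,\eta_y\ge4$, $P=\max\{\eta_x,\eta_y\}$, $k\ge1$ and $d=6k+3$. For every deterministic proximal method making $k$ queries, there is an admissible instance (5.1), with $f$ polyhedral and block separable, on which the output $\hat u$ satisfies*
$$V(\hat u)\ge\frac34\Big(\frac{P-3}{P+3}\Big)^{2k}V(0)>0.$$
*Hence halving $V(0)$ requires at least $P/36$ queries in the worst case, and reducing it by a factor $\epsilon\le1/2$ requires $\Omega(P\log(1/\epsilon))$.*

*Proof.* Put $\rho=(P-3)/(P+3)$ and $H=(1+\rho)/(1-\rho)=P/3$. For orthonormal vectors $e_1,\dots,e_{4k}\in\mathbb R^d$, to be chosen later, define
$$c_1=e_1,\qquad c_i=e_i+\rho e_{i-1}\quad(2\le i\le4k),\qquad z=\sum_{i=1}^{4k}(-\rho)^{i-1}e_i.$$
Let $K$ be the cone generated by the $c_i$, and let $S$ be their span. We have $\langle z,c_1\rangle=1$, $\langle z,c_i\rangle=0$ for $i\ge2$, and $\langle c_i,c_j\rangle\ge0$ for all $i,j$.

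*Step 1: an inequality for the cone.* The matrix $C$ with columns $c_i$ has singular values in $[1-\rho,1+\rho]$. For $w\in\mathbb R^d$ and $\nu=(C^\top w)_+$, we have $C\nu\in K$. Hence
$$\|\nu\|^2=\langle C\nu,w\rangle\le\langle C\nu,\Pi_Kw\rangle\le(1+\rho)\|\nu\|\,\|\Pi_Kw\|.$$
Applying this to $w$ and $-w$, and using $\|C^\top w\|\ge(1-\rho)\|\Pi_Sw\|$, we obtain
$$\|\Pi_Sw\|^2\le H^2\big(\|\Pi_Kw\|^2+\|\Pi_K(-w)\|^2\big).\tag{5.2}$$

*Step 2: the instance when $\eta_x=P$.* Take
$$f(x_1,x_2)=\delta_K(x_1)+\delta_K(x_2)-\tfrac13\langle z,x_1-x_2\rangle.$$
If $(p,q)\in T(x,y)$, then $q=\frac13(x_2-x_1)$ and
$$p_1\in K^\circ+\tfrac13(y-z),\qquad p_2\in K^\circ-\tfrac13(y-z).$$
Thus (5.2) gives $\|\Pi_S(y-z)\|\le3H\|p\|$. Since $S^\perp\subseteq\mathcal N_K(v)$ for every $v\in K$, it follows that
$$\mathcal X^\star=\{(v,v):v\in K\},\qquad\mathcal Y^\star=z+S^\perp.$$
The midpoint of $x_1$ and $x_2$ lies in $K$, so $\operatorname{dist}^2(x,\mathcal X^\star)\le\frac92\|q\|^2$. Therefore $2V\le P^2\|p\|^2+\frac92\|q\|^2$, and the instance is admissible. Its oracle is
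$$\operatorname{Prox}_{tf}(v)=\big(\Pi_K(v_1+tz/3),\ \Pi_K(v_2-tz/3)\big).\tag{5.3}$$

*Step 3: the instance when $\eta_y=P$.* Take
$$f(x_1,x_2)=\delta_{z+K^\circ}(x_1)+\delta_{z-K^\circ}(x_2).$$
We have $K^\circ\cap(-K^\circ)=S^\perp$. Also $\mathcal N_{K^\circ}(v)\subseteq K$, with equality for $v\in S^\perp$. Consequently
$$\mathcal X^\star=\{(v,v):v\in z+S^\perp\},\qquad\mathcal Y^\star=-K.$$
If $(p,q)\in T(x,y)$, then $p_1$ and $-p_2$ lie in $K+y/3$. Hence $\operatorname{dist}^2(y,\mathcal Y^\star)\le\frac92\|p\|^2$.

Let $w=(x_1+x_2)/2-z$ and $r=\|x_1-x_2\|/2=\frac32\|q\|$. Both $w$ and $-w$ are within distance $r$ of $K^\circ$. By (5.2),
$$\operatorname{dist}^2(x,\mathcal X^\star)=2r^2+2\|\Pi_Sw\|^2\le6H^2r^2=\tfrac32P^2\|q\|^2.$$
This instance is therefore admissible as well. Its oracle is
$$\operatorname{Prox}_{tf}(v)=\big(v_1-\Pi_K(v_1-z),\ v_2+\Pi_K(z-v_2)\big).\tag{5.4}$$

*Step 4: each query reveals one vector.* Let $K_j$ be the cone generated by $c_1,\dots,c_j$, where $j\ge1$. We claim that if $v\in\mathbb R^d$ is orthogonal to $e_i$ for all $i\ge j$, then
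$$\Pi_K(v+sz)=\Pi_{K_j}(v+sz),\qquad\forall\,s\in\mathbb R.\tag{5.5}$$
Let $\pi$ denote the right side. The vector $v+sz-\pi$ is orthogonal to $\pi$ and has nonpositive inner product with $c_1,\dots,c_j$. For $i>j$,
$$\langle v+sz-\pi,c_i\rangle=-\langle\pi,c_i\rangle\le0.$$
So this vector lies in $K^\circ$, which proves (5.5). Moreover, $\pi$ is determined by $v$, $s$ and $e_1,\dots,e_j$, because the numbers $\langle z,c_i\rangle$ are fixed.

When the $j$-th query arrives, choose a unit vector $e_j$ orthogonal to $e_1,\dots,e_{j-1}$ and to both blocks of the first $j$ queries. Answer by (5.3) or (5.4), with $K_j$ in place of $K$. After the method outputs $\hat u=(\hat x_1,\hat x_2,\hat y)$, complete the orthonormal family by vectors $e_{k+1},\dots,e_{4k}$ orthogonal to all query blocks and to the three output blocks. The dimension $d=6k+3$ permits these choices. By (5.5), every answer is correct for the final instance.

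The output has no component along $e_i$ for $i>k$. The descriptions of $\mathcal U^\star$ in Steps 2 and 3 therefore give, in both cases,
$$\frac{V(\hat u)}{V(0)}\ge\frac{\sum_{i=k+1}^{4k}\rho^{2(i-1)}}{\sum_{i=1}^{4k}\rho^{2(i-1)}}=\rho^{2k}\,\frac{1-\rho^{6k}}{1-\rho^{8k}}\ge\frac34\rho^{2k}.$$
The final claims follow from $\rho^{2k}\ge1-12k/P$ and $\log(1/\rho)\le24/P$. ∎

By Lemma 3.3, restarted SPIDA attains this order. By Theorem 3.2, so does plain SPIDA when $Q^2=O(P)$.

**Remark 5.1.** Suppose that $f$ and $g$ are quadratic and $T$ is invertible. The off-diagonal blocks of the linear part of $T^{-1}$ are negative transposes of each other, so both have norm $O(Q)$ by (3.1). Rescaling $x$ and $y$ by reciprocal factors leaves $A$ unchanged and makes all four blocks $O(\sqrt{PQ})$. Lemma 3.3 then solves the problem in $O(\sqrt{PQ}\log(P/\epsilon))$ iterations. Such instances therefore cannot prove Theorem 5.1.

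## 6. Conclusions

We have determined the worst-case halving time of SPIDA under the Bregman error bound of [9]. For quadratic or uniformly well-conditioned kernels it has order $P+Q^2$, so only the smaller constant is squared. Over all smooth strongly convex kernels, the order $P^2$ cannot be improved. In the Euclidean setting, no deterministic proximal method beats the order $P$, however many dual updates it performs.

Three questions remain. We have not found the exact power of the kernel condition number $\chi$ in the halving time. Theorem 4.2 concerns estimates that hold uniformly from the starting point, and it does not settle the asymptotic rate of a fixed instance. Finally, Theorem 5.1 does not cover randomized methods.
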